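# On the Number of Probes Needed to Communicate Below the Capacity of an Unknown Channel

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how many channel probes are saved by settling for a rate $R$ well below capacity. The channel is discrete, memoryless and unknown, with $a$ inputs, $b$ outputs and capacity at least $C$ nats. Assume that $4\le R\le C-2$ and that both alphabet sizes exceed $e^{6C}$ by a polylogarithmic factor. Up to factors polylogarithmic in $ab$, the worst-case number of adaptive probes needed to find and certify an input distribution of rate $R$ is $ab\,e^{-E(R,C)}$. The exponent is explicit and has three phases, with critical rates $C/2$ and $9C/13$. In the last phase it equals $4(C-R)$, whereas equal probing of all inputs has exponent at most $1.2(C-R)$. For fixed $R/C\ge5/6$ and $C\gg\ln\ln(ab)$, the best probing without feedback has exponent asymptotic to $3.146\ldots(C-R)$. For arbitrary alphabets and no assumption on capacity, the minimax gap to capacity after $N\le ab$ probes is $\min\{\ln a,\ln b,\frac12\ln(ab/N)\}$, up to $O(\ln\ln(ab))$.

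---

Tope and Morris [1] study the following scenario. Alice sends probes through an unknown discrete memoryless channel (DMC), and Bob reports what he receives. They stop when a probably approximately correct (PAC) bound assures a prescribed rate $R$. The analysis in [1] describes convergence to capacity once every input has been probed many times. We ask about the other end of the process. If Alice and Bob concede many nats of rate, how much of the channel may they leave unexplored?

Let $W=(w_x)_{x\in\mathcal X}$ be the channel law, where each $w_x$ is a probability mass function (pmf) on $\mathcal Y$. Write $I(u,W)$ for mutual information and $C(W)$ for capacity, both in nats. Put

$$a=|\mathcal X|,\qquad b=|\mathcal Y|,\qquad \ell=\ln(ab),\qquad d=\ln\min(a,b)\le \ell/2 .$$

Throughout, $\ell$ exceeds a sufficiently large absolute constant, and "w.h.p." means with probability $1-O(1/\ell)$.

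A *procedure* makes at most $N$ probes, possibly adaptively and at random. It returns an input pmf $\hat u$ and a number $R_L$. It is *sound* if $\mathbb P\{R_L\le I(\hat u,W)\}\ge3/4$ for every $W$. Such a pair suffices for communication, since universal decoding achieves every rate below $I(\hat u,W)$ [2]. We count probes and do not restrict computation.

Let $N^*(R,C)$ be the least $N$ for which a sound procedure satisfies

$$\mathbb P\{R\le R_L\le I(\hat u,W)\}\ge 3/4\quad\text{whenever } C(W)\ge C. \tag{1}$$

Define $N^{\rm nf}$ in the same way for procedures with *no feedback*, which choose all probes before seeing any output. Define $N^{\rm eq}$ for *equal probing*, which uses each input $\lfloor N/a\rfloor$ times.

With $\Delta=C-R$, define the *probing exponent*

$$E(R,C)=\begin{cases}R+2\Delta, & 0<R\le C/2,\\ \Delta+2\sqrt{R\Delta}, & C/2\le R\le 9C/13,\\ 4\Delta, & 9C/13\le R<C.\end{cases} \tag{2}$$

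Our main result is that $N^*(R,C)$ equals $ab\,e^{-E(R,C)}$ within a factor $\ell^{30}$, provided that

$$4\le R\le C-2\qquad\text{and}\qquad d\ge 6C+30\ln\ell. \tag{3}$$

The powers of $\ell$ are not optimized. They are negligible when $\Delta\gg\ln\ell$, for example when a symbol is a block and $\ln a$, $\ln b$, $C$ and $\Delta$ are proportional to its length.

There are two ways to save probes. Alice can skip most inputs, or she can probe an input just enough to see its large transition probabilities. Each saving loses rate. We show that with feedback the two savings multiply, while essentially only the larger of the two losses is paid.

Section I discusses earlier work, and Section II collects elementary bounds. Section III builds a PAC bound from few probes. Section IV gives the adaptive algorithm, and Section V constructs the hard channels. Section VI states the main theorems and completes their proofs. Section VII concludes.

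## I. PREVIOUS WORK

Tope and Morris [1] certify a rate through a compound channel formed from Kullback–Leibler sublevel sets. They later gave a sequential strategy that probes subsets of the inputs [3]. The closest quantitative result is due to Egger et al. [4, Lemma 3], who estimate capacity within $\varepsilon$ from $\tilde O(ab/\varepsilon^2)$ equally allocated probes. That bound improves polynomially with the permitted gap, so it remains $ab$ up to logarithms at every nontrivial gap. The saving found here is exponential in the gap and has a matching converse. Liu, Zhang and Poor [5] learn a decoding metric and a rate for a fixed input pmf, and leave the learning of that pmf open.

Entropy estimation to small additive error is well understood [6]–[8], and Batu et al. [9] treat multiplicative error. McAllester and Stratos [10] show that distribution-free lower bounds on mutual information from $N$ passive samples are $O(\ln N)$. These problems involve no search for useful inputs. We know of no earlier determination of the trade-off in Eq. 2.

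Several of our tools are borrowed. The acceptance rule in Algorithm 1 is modelled on Feinstein's greedy construction [11] and on threshold algorithms for submodular maximization [12]. Its analysis was suggested by Clarkson's sampling of violated constraints [13]. Sampling both sets and elements is familiar from sublinear covering algorithms [14]. The converse uses moment matching, as in [6], [7], [15].

## II. REVIEW OF ELEMENTARY BOUNDS

Write $\ln_+z=\max(\ln z,0)$, and omit terms of weight zero from sums. Since $\ln_+z\le z/e$, every nonnegative vector $p$ and pmf $q$ satisfy

$$\sum_y p(y)\ln_+\frac{q(y)}{p(y)}\le\frac1e. \tag{4}$$

Hence, with $v=\sum_xu_xw_x$,

$$I(u,W)\le\sum_{x,y}u_xw_x(y)\ln_+\frac{w_x(y)}{v(y)}\le I(u,W)+\frac1e. \tag{5}$$

Let $W_S$ be the channel restricted to the inputs in $S$. If $S_1,\dots,S_k$ partition $\mathcal X$, the chain rule gives

$$I(u,W)\le\ln k+\sum_iu(S_i)\,C(W_{S_i}). \tag{6}$$

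From Eq. 2, $E\le 2C$, and $E/\Delta$ is a nondecreasing function of $R/\Delta$ with values in $[2,4]$. Thus, for $R\le R'<C'\le C$ and $\Delta'=C'-R'$,

$$E(R',C')\ge E(R,C)-4(\Delta-\Delta'). \tag{7}$$

## III. A PAC BOUND ON MUTUAL INFORMATION FROM FEW PROBES

Let $0\le t\le\ln b$ and $\epsilon=1/(3\ell)$. To *read* an input $x$ *at level* $t$, probe it $n_t=\lceil100\ell^3be^{-t}\rceil$ times, form the empirical pmf $\hat w_x$, and set

$$g_x(y)=\max\{0,\ (1-\epsilon)\hat w_x(y)-\epsilon e^t/b\}.$$

By Bernstein's inequality, $|\hat w_x(y)-w_x(y)|\le\epsilon\max(w_x(y),e^t/b)$ except with probability $2\exp(-n_t\epsilon^2e^t/(3b))\le2e^{-3\ell}$. When this holds for all $y$,

$$g_x\le w_x,\qquad\text{and}\qquad g_x(y)\ge(1-1/\ell)\,w_x(y)\ \text{ if } w_x(y)\ge e^t/b. \tag{8}$$

Our procedures use at most $\ell$ levels, and they reuse a reading if it is requested twice. We may therefore imagine all readings made in advance. They all satisfy Eq. 8 except with probability $2\ell/(ab)^2$. **In every upper bound we condition on readings that satisfy Eq. 8.**

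For a pmf $u$ on inputs read at level $t$, define

$$\Phi_t(u)=\sum_{x,y}u_xg_x(y)\ln_+\frac{g_x(y)}{q(y)},\qquad q=\sum_xu_xg_x .$$

To *certify* a set $S$ at level $t$, read all of its inputs at that level. Then return a maximizer $\hat u$ of $\Phi_t$ over pmfs on $S$, together with $R_L=\max(0,\Phi_t(\hat u)-1)$.

**Lemma III.1 Validity of the Certificate**

*For every $u$, we have $\Phi_t(u)\le I(u,W)+1$ and $\Phi_0(u)\ge I(u,W)-1$. In particular, certification is sound.*

*Proof.* Since $g_x\le w_x$ and $q\le v$, we have $\ln_+(g_x/q)\le\ln_+(w_x/v)+\ln(v/q)$. Eqs. 4 and 5 give $\Phi_t\le I+2/e$.

Entries with $w_x(y)<1/b$ contribute at most $\sum_yv(y)\ln_+(1/(bv(y)))\le1/e$ to the sum in Eq. 5. Applying Eq. 8 to the other entries gives $\Phi_0\ge(1-1/\ell)(I-1/e)-2/\ell$. This is at least $I-1$, because $I\le\ell/2$. □

For the analysis, fix a capacity-achieving input pmf $u^*$ with output pmf $v^*$. Put

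$$\bar v=v^*+1/b,\qquad Z_x(y)=\ln_+\frac{w_x(y)}{\bar v(y)},$$

and let $\mathbb E_x$ denote expectation over $y\sim w_x$.

**Lemma III.2 A Set of Useful Inputs**

*There are an integer $\kappa\ge0$ and a set $U_0$ with $|U_0|\ge e^\kappa/(6\ell)$ and $\sum_{x\in U_0}w_x\le e^\kappa\bar v$, such that every $x\in U_0$ satisfies*

$$Z_x\le\min(\kappa,d+3),\qquad \mathbb E_xZ_x\ge C(W)-2 .$$

*Proof.* On the support of $u^*$ we have $D(w_x\|v^*)=C(W)$ [2]. Jensen's inequality then gives $\mathbb E_xZ_x\ge C(W)-\ln(1+\beta_x)$, where $\beta_x=\mathbb E_x[1/(bv^*)]$.

Since $\sum_xu^*_x\beta_x\le1$, the inputs with $\beta_x\le4$ and $u^*_x\ge1/(4a)$ have mass at least $1/2$. On them, $\lceil\ln(1/u_x^*)\rceil$ takes at most $\ell+3$ values, each at most $\ln a+3$. Let $\kappa$ be the value carrying the most mass, and let $U_0$ be its class. The claims follow from $e^{-\kappa}\le u^*_x<e^{1-\kappa}$ on $U_0$ and from $\bar v\ge1/b$. □

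Call $U\subseteq U_0$ *large* if $|U|\ge e^\kappa/\ell^2$. Any partition of $U_0$ into at most $\ell/6$ classes has a large class. Define

$$\Psi_x(s,t)=\mathbb E_x\big[\min(Z_x,\kappa-s)\,\mathbb 1\{Z_x\ge t\}\big].$$

This measures the rate that survives when a fraction $e^{-s}$ of the inputs is read at level $t$.

**Lemma III.3 Subsampling the Inputs**

*Let $U$ be large and $s\ge0$, and suppose that $\Psi_x(s,t)\ge r\ge3\ln\ell$ for all $x\in U$. Draw $T=\lceil ae^{-s}\rceil$ independent uniform inputs $X_1,\dots,X_T$, and put $\mu=T|U|/a$. Then $\mu\ge\ell$. W.h.p., for every $A\subseteq\{j:X_j\in U\}$ with $|A|\ge\mu/4$, the empirical pmf $u_A$ of $(X_j)_{j\in A}$ satisfies*

$$\Phi_t(u_A)\ge r-4\ln\ell .$$

*In particular, certifying the whole sample at level $t$ gives $R_L\ge r-4\ln\ell-1$ w.h.p.*

*Proof.* Put $c=\kappa-s$. Then $c\ge r$, so $\mu\ge e^c/\ell^2\ge\ell$. Let

$$\Gamma=\sum_{i\ne j}\mathbb 1\{X_i,X_j\in U\}\sum_y\frac{w_{X_i}(y)w_{X_j}(y)}{\bar v(y)} .$$

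By Lemma III.2, $\mathbb E\Gamma\le(T/a)^2|U|e^\kappa\le\ell^2\mu^2$. Thus $\Gamma\le\ell^3\mu^2$ w.h.p. Assume this, and fix $A$.

For $j\in A$, abbreviate $w_{X_j},g_{X_j},Z_{X_j}$ to $w,g,Z$, and put

$$\Lambda_j=1+\frac{e^c}{|A|}+\frac1{|A|}\sum_{i\in A\setminus\{j\}}\frac{w_{X_i}}{\bar v}.$$

At an output with $Z>0$ and $Z\ge t$, we have $w=e^Z\bar v\ge e^t/b$. There, $g\ge(1-1/\ell)w\ge w/2$ and $q/w\le e^{-\min(Z,c)}\Lambda_j$. Consequently

$$g\ln_+(g/q)\ge(1-1/\ell)\,w\min(Z,c)\mathbb 1\{Z\ge t\}-w\ln(2\Lambda_j). \tag{9}$$

Eq. 9 also holds at the other outputs, where its right side is nonpositive. Sum over $y$, average over $j$, and apply Jensen's inequality. Since $r\le\ell$,

$$\Phi_t(u_A)\ge r-1-\ln\Big(2+\frac{2e^c}{|A|}+\frac{2\Gamma}{|A|^2}\Big)\ge r-1-\ln(2+8\ell^2+32\ell^3)\ge r-4\ln\ell .$$

Finally, Chernoff's bound shows that w.h.p. at least $\mu/4$ draws fall in $U$. □

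## IV. AN UPPER BOUND ON THE NUMBER OF PROBES

We first determine how large the two savings can be when each, taken alone, preserves rate $R$.

**Lemma IV.1 The Two Savings**

*Let $0<R<C$, and let $Z$ take finitely many values in $[0,\kappa]$ with $\mathbb EZ\ge C$. There are $s,t\ge0$ with $s+t=E(R,C)$ such that*

$$\mathbb E\min(Z,\kappa-s)\ge R\qquad\text{and}\qquad\mathbb E[Z\mathbb 1\{Z\ge t\}]\ge R .$$

*Proof.* Let $c\in(0,\kappa)$ solve $\mathbb E\min(Z,c)=R$, and put $s=\kappa-c$. Let $t>0$ be the largest value of $Z$ with $\mathbb E[Z\mathbb 1\{Z\ge t\}]\ge R$. Decreasing $s$ or $t$ preserves both inequalities, so it suffices to prove $s+t\ge E(R,C)$.

By maximality, $\mathbb E[Z\mathbb 1\{Z>t\}]\le R$. Hence, for $0\le\alpha\le\beta$,

$$\alpha\,\mathbb E[Z\mathbb 1\{Z>t\}]+\beta\,\mathbb E[Z\mathbb 1\{Z\le t\}]\ge\alpha R+\beta\Delta .$$

For $(\alpha,\beta)=(1/\kappa,1/t)$, the left side is at most $1$. For $(\alpha,\beta)=(c/\kappa,\min(1,c/t))$, it is at most $\mathbb E\min(Z,c)=R$. Therefore

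$$\sigma:=\frac R\kappa+\frac\Delta t\le1,\qquad \frac{Rc}\kappa+\Delta\min\Big(1,\frac ct\Big)\le R. \tag{10}$$

Suppose $c\ge t$, and put $f=R/\kappa$. Eq. 10 gives $(1-f)t\ge\Delta$ and $fs\ge\Delta$. So $s+t\ge\Delta/(f(1-f))\ge4\Delta\ge E(R,C)$.

Suppose $c<t$. Eq. 10 gives $\sigma c\le R$. With $\rho=\kappa/t\ge1$,

$$s+t\ge\sigma(s+t)\ge\sigma(\kappa+t)-R=\Delta+R/\rho+\Delta\rho .$$

The minimum over $\rho\ge1$ is $R+2\Delta$ if $R\le\Delta$, and $\Delta+2\sqrt{R\Delta}$ otherwise. In both cases it is at least $E(R,C)$. □

The two inequalities may rely on different outputs, so simply combining the savings can lose too much. Algorithm 1 uses the coarse readings only to choose which inputs deserve a fine reading. Put

$$R_1=R+5\ln\ell,\qquad C_1=C-2,\qquad M=\lceil e^{4C}\rceil,$$

and, when $R_1<C_1$, put $E_1=E(R_1,C_1)$.

**Algorithm 1** Screen, then certify

1. Let $S$ consist of $\lceil ae^{-E_1}\rceil$ independent uniform inputs.
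2. For each integer $t\in[0,E_1]$, start with an empty list and $q=0$. Repeat the following $\lceil ae^{t-E_1}\rceil$ times, stopping early if the list reaches $M$ entries (repetitions count).
   - Draw a uniform input $x$ and read it at level $t$.
   - Compute its score $\sum_yg_x(y)\ln_+\dfrac{g_x(y)}{q(y)+g_x(y)/M}$.
   - If the score is at least $R+4$, append $x$ to the list, add it to $S$, and set $q\leftarrow q+g_x/M$.
3. Certify $S$ at level $0$.

**Theorem IV.2 Achievability**

*Under Eq. 3, $N^*(R,C)=O(\ell^{24}\,ab\,e^{-E(R,C)})$.*

*Proof.* If $R_1\ge C_1$, certify all of $\mathcal X$ at level $0$. Lemma III.1 gives $R_L\ge C-2\ge R$. The cost $O(\ell^3ab)$ is within the claim, since $E\le4\Delta\le20\ln\ell+8$.

Otherwise run Algorithm 1. There are at most $2C\le\ell/6$ scans in step 2, each costing $O(\ell^3abe^{-E_1})$ probes. Eq. 3 gives $M\le2ae^{-E_1}$, so $|S|=O(\ell ae^{-E_1})$. The total cost is $O(\ell^4abe^{-E_1})$, and $E_1\ge E-20\ln\ell-8$ by Eq. 7. It remains to show that $R_L\ge R$ w.h.p. when $C(W)\ge C$.

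*Case 1: $\kappa\ge4C$.* For $x\in U_0$,

$$\Psi_x(E_1,0)\ge(1-E_1/\kappa)\,C_1\ge C_1-E_1/4\ge R_1 .$$

By Lemma III.3, the inputs drawn in step 1 suffice.

*Case 2: $\kappa<4C$.* Apply Lemma IV.1 with $(R_1,C_1)$ to each $Z_x$, $x\in U_0$, and round $t$ down to an integer. Some large set $U$ shares one value of $t$. On it,

$$\Psi_x(0,t)\ge R_1,\qquad\Psi_x(E_1-t,0)\ge R_1-1. \tag{11}$$

Consider the scan at this level.

First suppose that its list fills, with entries $x_1,\dots,x_M$. Let $u$ be their empirical pmf and $v$ its output pmf. Let $q_j$ be the value of $q$ after $j$ acceptances, so that $0=q_0\le\dots\le q_M\le v$. Average the scores, and use $\ln_+(g_{x_j}/q_j)\le\ln_+(w_{x_j}/v)+\ln(v/q_j)$ with Eq. 5. This gives

$$R+4\le I(u,W)+\frac1e+\sum_y\sum_j\big(q_j(y)-q_{j-1}(y)\big)\ln\frac{v(y)}{q_j(y)} .$$

The inner sum is at most $\int_0^{v(y)}\ln(v(y)/z)\,dz=v(y)$. Thus $I(u,W)\ge R+2$, and Lemma III.1 gives $R_L\ge R$.

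Now consider any step at which the list is not full. Put $\gamma_x=\mathbb E_x[q/\bar v]$. Since $\sum_yq(y)\le1$, Lemma III.2 gives $\sum_{x\in U}\gamma_x\le e^\kappa\le\ell^2|U|$. Hence at least half of $U$ has $\gamma_x\le2\ell^2$.

For $x\in U$ we also have $g_x/M\le e^{-\kappa}w_x\le\bar v$. At outputs with $Z_x>0$ and $Z_x\ge t$, it follows that

$$\frac{g_x}{q+g_x/M}\ge\frac{e^{Z_x}}{2(1+q/\bar v)} .$$

Summing as in Eq. 9 and using Eq. 11, each $x\in U$ with $\gamma_x\le2\ell^2$ has score at least $R_1-1-\ln(2+4\ell^2)\ge R+4$.

So, whatever the past, the next draw is an accepted member of $U$ with probability at least $|U|/(2a)$. Take $\mu$ as in Lemma III.3 with $s=E_1-t$. By stochastic domination and Chernoff's bound, except with probability $e^{-\mu/16}$, either the list fills or at least $\mu/4$ draws from $U$ are accepted.

In the latter event, let $A$ index those draws. Lemma III.3 covers all subsets simultaneously, so it applies to $A$ at level $0$. By Eq. 11, $\Phi_0(u_A)\ge R_1-1-4\ln\ell\ge R+1$, and hence $R_L\ge R$. □

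## V. A LOWER BOUND ON THE NUMBER OF PROBES

We hide useful inputs among decoys that look identical until they are probed many times. Put $L=\lceil\ell\rceil$.

**Lemma V.1 Flat and Sharp Priors**

*For every $m$ there are two symmetric priors on the pmfs on $m$ symbols, called flat and sharp, with the following properties.*

1. *They induce the same law on $L$ conditionally independent samples.*
2. *A flat pmf is exactly uniform with probability at least $1-1/\ell$.*
3. *A sharp pmf has expected entropy at most $5\ln\ell+4$.*

*Proof.* For $z>0$, let $P_z$ be the symmetric Dirichlet law with parameters $1/(mz)$. Let $P_0$ be the point mass at the uniform pmf. Under $P_z$, a sample sequence $y_0,\dots,y_{L-1}$ has probability

$$\pi_z=\frac{\prod_{i=0}^{L-1}(1/m+k_iz)}{Q(z)},\qquad Q(z)=\prod_{i=0}^{L-1}(1+iz),$$

where $k_i$ counts the earlier occurrences of $y_i$. The numerator is a polynomial in $z$ of degree less than $L$.

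Put $\eta=1/(6L)$ and $z_*=\eta/L^4$. Interpolate the numerator at $z_*$ from the nodes $z_j=j^2/L^4$, $0\le j\le L$. For $j\ge1$, the Lagrange coefficients satisfy

$$|\lambda_j|\le\frac\eta{j^2}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac\eta{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2\eta}{j^2}.$$

Thus $\pi_{z_*}=\sum_jc_j\pi_{z_j}$, where $c_j=\lambda_jQ(z_j)/Q(z_*)$ does not depend on the sequence. Summing over sequences gives $\sum_jc_j=1$. Since $Q(z_j)\le e^{1/2}$ and $Q(z_*)\ge1$, we have $\sum_{j\ge1}|c_j|\le6\eta=1/L$. In particular, $c_0>0$.

The measures $\sum_{c_j>0}c_jP_{z_j}$ and $P_{z_*}+\sum_{c_j<0}|c_j|P_{z_j}$ have the same mass, which is at least one. Normalize them to obtain the flat and sharp priors. Properties 1 and 2 follow.

The expected entropy under $P_z$ is $\psi(1+1/z)-\psi(1+1/(mz))$, where $\psi$ is the digamma function [16]. This is at most $\ln(1+1/z)+1$. The sharp prior uses only $z\ge1/(6L^5)$, which proves property 3. □

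We now define a random channel with $J\le\ell$ layers. Its parameters are nonnegative weights $f_0,\dots,f_J$ summing to one, levels satisfying

$$0\le t_1\le\dots\le t_J\le\kappa,\qquad \ln\ell\le\kappa\le d-5\ln\ell,$$

and probabilities $p_0=e^\kappa/a,\ p_1,\dots,p_J$ with sum at most one.

Reserve $m_0=\lceil e^\kappa\rceil$ outputs as *labels*. For *layer* $j\ge1$, reserve $B_j=\lfloor b/(2Jm_j)\rfloor$ *blocks* of $m_j=\lceil e^{t_j}\rceil$ outputs each. These sets fit disjointly in $\mathcal Y$, and

$$B_j\ge be^{-t_j}/(8J)\ge\ell^4/8. \tag{12}$$

The rows $w_x$ are drawn independently. An input has *type* $k$ with probability $p_k$. It then receives a uniformly random label and an independent pmf on each block. The pmfs are flat in layers $j\le k$ and sharp in layers $j>k$.

When probed, the input emits its label with probability $f_0$. With probability $f_j$, it picks a uniform block of layer $j$ and samples from that block's pmf. All types have the same mean row $v_0$. With probability $1-\sum_kp_k$ an input has no type; it is then *blank*, and $w_x=v_0$.

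Call an output sequence *$k$-sparse* if no block of layers $1,\dots,k$ occurs in it more than $L$ times.

**Lemma V.2 Properties of the Random Channel**

*(a) W.h.p., $C(W)\ge f_0\kappa+\sum_{j\ge1}f_jt_j-7\ln\ell$.*

*(b) W.h.p., for all $k$ and $c$, every nonempty set $S$ of at most $e^c$ inputs of types at least $k$ satisfies*

$$C(W_S)\le f_0\min(\kappa,c)+\sum_{j>k}f_j\min(t_j,c)+1 .$$

*(c) Each $k$-sparse sequence has the same probability under types $0,\dots,k$. For $k\ge1$, the outputs of at most $B_k$ probes of one input are $k$-sparse except with probability $1/(a\ell)$.*

*Proof.* By Hoeffding's inequality, Eq. 12 and a union bound, two statements hold w.h.p. for all rows. Each sharp layer has average block entropy at most $5\ln\ell+5$. Each flat layer has at most a fraction $2/\ell$ of nonuniform blocks.

(a) W.h.p. there are $n\ge e^\kappa/2$ inputs of type $0$. Let $u$ be uniform on them, with output pmf $v$. Given the types, their rows are independent, have mean $v_0$, and are bounded by $m_0v_0$. Thus $\mathbb E\chi^2(v\|v_0)\le m_0/n\le4$, and w.h.p. $D(v\|v_0)\le\ln(1+4\ell)$. Each of these rows has

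$$D(w_x\|v_0)\ge f_0\kappa+\sum_{j\ge1}f_jt_j-5\ln\ell-5 .$$

Now use $I(u,W)=\sum_xu_xD(w_x\|v_0)-D(v\|v_0)$.

(b) Whether the output is a label, and otherwise which block contains it, is independent of the input. Mutual information is therefore the weighted average of the informations carried by the label and by the blocks. Each of these is at most $\min(\ln m_j,c)$ for the relevant $j$. In a flat layer, their average is at most the average divergence from uniform, which is at most $(2/\ell)\ln m_j\le1$.

(c) Given the sequence of blocks, the probability of the outputs factors over the label and the blocks. The first claim then follows from Lemma V.1. For $n\le B_k$ probes, the probability of failing to be $k$-sparse is at most

$$\sum_{j=1}^kB_j\binom n{L+1}B_j^{-L-1}\le\frac b{(L+1)!}\le\frac1{a\ell}.\qquad\square$$

**Lemma V.3 One Layer Against Adaptive Probing**

*Take $J=1$, $f_0=f$, $t_1=t$ and $p_1=1-p_0$. Let $0\le s\le\kappa$. For any procedure with $N\le abe^{-s-t}/(8\ell)$, w.h.p.*

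$$I(\hat u,W)<3+\max\{f\kappa,\ f(\kappa-s)+(1-f)\min(t,\kappa-s)\}. \tag{13}$$

*For equal probing with $N\le abe^{-t}/8$, w.h.p. $I(\hat u,W)<3+f\kappa$.*

*Proof.* Generate each input's output sequence in advance, and reveal the first $B_1$ outputs of every input for free. By Lemma V.2(c), w.h.p. all these sequences are 1-sparse. Condition on such sequences and on the procedure's randomness. The inputs remain independent, and each still has type $0$ with probability $p_0$.

Call an input *opened* when it is probed for the $(B_1+1)$-th time, and then reveal everything about it. By Eq. 12, at most $ae^{-s}/\ell$ inputs are opened. Given the past, each newly opened input has type $0$ with probability $p_0$. By Markov's inequality, w.h.p. at most $e^{\kappa-s}$ opened inputs have type $0$.

Given the final history, each unopened input also has type $0$ with probability $p_0\le\ell^{-5}$. So w.h.p. $\hat u$ gives mass at most $1/\ell$ to the unopened inputs of type $0$.

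Apply Eq. 6 to three sets: type $1$, opened type $0$, and unopened type $0$. Lemma V.2(b) bounds the capacities of the first two. The third contributes at most $d/\ell\le1/2$. Since $\ln3+1+1/2<3$, Eq. 13 follows. Under the stated equal probing, no input is opened and the second set is empty. □

## VI. RESULTS

Each converse below bounds $I(\hat u,W)$ itself. It therefore holds even if no certificate $R_L$ is required.

**Theorem VI.1 The Probing Exponent**

*Under Eq. 3,*

$$\ell^{-30}\,ab\,e^{-E(R,C)}\le N^*(R,C)\le\ell^{30}\,ab\,e^{-E(R,C)} .$$

*Proof.* Theorem IV.2 gives the upper bound. For the lower bound, associate the following parameters with a pair $(R,C)$.

| Range | $f$ | $\kappa$ | $t$ | $s$ |
|---|---|---|---|---|
| $R\le\Delta$ | $0$ | $C$ | $C$ | $\Delta$ |
| $\Delta\le R\le9\Delta/4$ | $R/\kappa$ | $R+\sqrt{R\Delta}$ | $\Delta+\sqrt{R\Delta}$ | $\sqrt{R\Delta}$ |
| $R\ge9\Delta/4$ | $1/2$ | $2R$ | $2\Delta$ | $2\Delta$ |

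In every row, $s,t\le\kappa$ and $C\le\kappa\le2C$. Also $f\kappa+(1-f)t=C$ and $s+t=E(R,C)$, and the maximum in Eq. 13 is at most $R$.

Use the parameters associated with $R_2=R-3$ and $C_2=C+7\ln\ell$. They are admissible by Eq. 3. Lemma V.2(a) gives $C(W)\ge C$ w.h.p. If $N\le abe^{-E(R_2,C_2)}/(8\ell)$, Lemma V.3 gives $I(\hat u,W)<R$ w.h.p., which contradicts Eq. 1. Finally, $E(R_2,C_2)\le E(R,C)+28\ln\ell+12$ by Eq. 7. □

**Theorem VI.2 Restricted Probing**

*Assume Eq. 3.*

*(a) Equal probing satisfies*

$$\ln\frac{ab}{N^{\rm eq}}=\frac{d}{d-R}\,\Delta+O(\ln\ell).$$

*(b) Let $\theta=3.146\ldots$ be the root greater than one of $\theta-\ln\theta=2$. If $R/C$ is fixed in $[5/6,1)$ and $C/\ln\ell\to\infty$, then*

$$\ln\frac{ab}{N^{\rm nf}}=\theta\Delta+o(C).$$

In the setting of (b), the coefficient of $\Delta$ is thus at most $1.2$ for equal probing, $\theta$ without feedback, and $4$ with feedback.

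*Proof of (a).* If $R_1\ge C_1$, certifying $\mathcal X$ at level $0$ gives achievability, as before. Otherwise put $d'=d+3$ and certify $\mathcal X$ at level $t=d'(C_1-R_1)/(d'-R_1)$. On $[0,d']$ we have $z\mathbb 1\{z\ge t\}\ge d'(z-t)/(d'-t)$. So every $x\in U_0$ has

$$\Psi_x(0,t)\ge \frac{d'(C_1-t)}{d'-t}=R_1 .$$

Lemma III.3 with $s=0$ shows that some $u$ has $\Phi_t(u)\ge R+1$. The cost is $O(\ell^3abe^{-t})$.

For the converse, take $R_2,C_2$ as above, $\kappa=d-5\ln\ell$, $f=R_2/\kappa$ and $t=(C_2-R_2)/(1-f)$. Lemmas V.2(a) and V.3 give $N^{\rm eq}>abe^{-t}/8$. By Eq. 3, both values of $t$ equal $d\Delta/(d-R)+O(\ln\ell)$. □

*Proof of (b), achievability.* Put $\Delta_1=C_1-R_1$ and $F=\theta\Delta_1$. For each integer $t\in[0,F]$, certify $\lceil ae^{t-F}\rceil$ independent uniform inputs at level $t$. Return the best certificate. This uses no feedback and costs $O(\ell^4abe^{-F})$ probes.

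For the analysis, let $\tau\in[\Delta_1,F]$ be random, with $\mathbb P\{\tau>z\}=\min(1,\Delta_1/z)$ for $0<z<F$. Then $\mathbb E\tau=\Delta_1(1+\ln\theta)=F-\Delta_1$. For $z\in[0,\kappa]$, with $\kappa$ from Lemma III.2, consider the loss

$$z-\min(z,\kappa-F+\tau)\,\mathbb 1\{z\ge\tau\}.$$

Since $\kappa\ge C_1\ge6\Delta_1$, we have $\kappa-F+\tau\ge F$. So the loss is $z\mathbb 1\{\tau>z\}$ when $z<F$, and it is at most $F-\tau$ when $z\ge F$. In both cases its mean is at most $\Delta_1$.

Hence each $x\in U_0$ has a value $\tau$ with $\Psi_x(F-\tau,\tau)\ge R_1$. Rounding $\tau$ down costs at most $1$. A large set shares the rounded value, and Lemma III.3 gives $R_L\ge R$ w.h.p.

*Converse.* Fix $0<\eta\le1/10$ and $J=\lceil3/\eta\rceil$. Put

$$R_2=R-\eta C,\qquad \Delta_2=C+7\ln\ell-R_2,\qquad F=\theta\Delta_2,\qquad h=(F-\Delta_2)/J,$$

and $t_j=\Delta_2+jh$ for $0\le j\le J$. Use the random channel with

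$$f_0=\frac1{\theta-1},\qquad f_j=f_0\ln\frac{t_j}{t_{j-1}},\qquad\kappa=\frac{R_2}{f_0},\qquad p_k=\ell^{2k}p_0 .$$

The weights sum to $f_0(1+\ln\theta)=1$. Eventually $F\le\kappa\le3C$, $h\le C/J$ and $\sum_kp_k\le1$, so the parameters are admissible. From $f_jt_{j-1}\le f_0h\le f_jt_j$ we obtain

$$f_0(F-t_k)\le\sum_{j>k}f_jt_j\le f_0(F-t_k)+h. \tag{14}$$

As $f_0(F-t_0)=\Delta_2$, Lemma V.2(a) gives $C(W)\ge C$ w.h.p.

Let $N\le abe^{-F}$, and condition on the probe counts $N_x$, which are independent of $W$. The *class* of $x$ is the largest $k$ with $N_x\le B_k$, where $B_0=\infty$. For $k<J$, class $k$ has at most $N/B_{k+1}\le8Jae^{t_k+h-F}$ inputs. The last bound is trivial for $k=J$.

By Markov's inequality, with probability $1-o(1)$, each class $k$ contains at most $\exp(\kappa+t_k+h-F+o(C))$ nonblank inputs. Let $S_k$ be the inputs of class $k$ with type at least $k$. Lemma V.2(b) and Eq. 14 give

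$$C(W_{S_k})\le R_2+2h+o(C).$$

Every other input is blank or has type smaller than its class. By Lemma V.2(c), w.h.p. every input of class $k$ produces a $k$-sparse sequence, for all $k$. Its posterior probability of having type below $k$ is then at most $\sum_{i<k}p_i/p_k\le2/\ell^2$. So w.h.p. $\hat u$ gives these inputs total mass at most $1/\ell$.

The blank inputs have capacity zero. Eq. 6 now gives, with probability $1-o(1)$,

$$I(\hat u,W)\le R-\eta C+2C/J+o(C)<R .$$

Thus $\ln(ab/N^{\rm nf})\le\theta(\Delta+\eta C)+o(C)$. Let $\eta\to0$. □

Finally, we drop both Eq. 3 and the assumption on capacity. Let $G(N)$ be the infimum of the gaps $G$ for which some $N$-probe procedure satisfies

$$\mathbb P\{C(W)-G\le R_L\le I(\hat u,W)\}\ge3/4\quad\text{for every }W .$$

Define $G^{\rm eq}(N)$ in the same way for equal probing.

**Theorem VI.3 The Minimax Gap to Capacity**

*For all alphabets with $ab$ sufficiently large, and all $1\le N\le ab$,*

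$$G(N)=\min\Big\{d,\ \tfrac12\ln\frac{ab}N\Big\}+O(\ln\ell),\qquad G^{\rm eq}(N)=\min\Big\{d,\ \ln\frac{ab}N\Big\}+O(\ln\ell).$$

*The first value is attained without feedback.*

*Proof.* Returning $R_L=0$ achieves gap $d$. Also, every $x\in U_0$ has $\Psi_x(s,t)\ge C(W)-2-\max(s,t)$. By Lemma III.3, certifying $\lceil ae^{-s}\rceil$ uniform inputs at level $t$ achieves gap $\max(s,t)+O(\ln\ell)$. If the bound on $\Psi_x$ is below $3\ln\ell$, the same gap follows from $R_L\ge0$.

For $G$, take $s=t=\frac12\ln(ab/N)+2\ln\ell$. For $G^{\rm eq}$, take $s=0$ and certify all inputs at level $t=\ln(ab/N)+4\ln\ell$. If $t\le d$, either procedure costs $O(N/\ell)\le N$ probes. If $t>d$, return $R_L=0$.

For the converses, use Lemma V.3 with $f=0$ and $s=t=\kappa$, where respectively

$$\kappa=\min\Big\{d-5\ln\ell,\ \tfrac12\ln\frac{ab}{8\ell N}\Big\}\qquad\text{and}\qquad\kappa=\min\Big\{d-5\ln\ell,\ \ln\frac{ab}{8N}\Big\}.$$

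If $\kappa<\ln\ell$, there is nothing to prove. Otherwise, w.h.p. $C(W)\ge\kappa-7\ln\ell$ while $I(\hat u,W)<3$. □

## VII. CONCLUSIONS AND FUTURE WORK

For alphabets and rates satisfying Eq. 3, we determined the worst-case cost of establishing a prescribed rate over an unknown DMC, up to polylogarithmic factors. To that accuracy, each bit of rate conceded divides the cost by sixteen above the critical rate $9C/13$, and by two below $C/2$. With no assumption on capacity and $N\le ab$, equal probing loses twice as much rate as optimal probing, up to $O(\ln\ell)$, until its loss reaches $d$.

We have not determined the adaptive exponent for alphabets smaller than Eq. 3 allows, or the exponent without feedback below $5C/6$. The correct polylogarithmic factors also remain open. Our bounds on them would need to be much smaller for Algorithm 1 to be useful at moderate alphabet sizes.
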